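# A Short Proof of the Storage Theorem for Nested Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Baram's results on Hebbian storage in nested networks are derived by adding up the entries of a table of signs. For subnetworks of $K\ge2$ neurons storing at most $M$ subpatterns each, repetitions allowed, all patterns composed of stored subpatterns are guaranteed to be stable if and only if $(K-2)(M-2)<2$. For orthogonal subpatterns, the same table shows that fewer than $K/(2M)$ errors per subnetwork are corrected in one update cycle. For independent uniform subpatterns, it shows that the probability of a correct update of a given neuron does not decrease with the nesting degree, provided that the neuron's mean input has the correct sign and the average number of errors per subnetwork does not grow. No large-size approximation is needed.

## 1 Introduction

In the associative memory of Hopfield [1], the state of $N$ neurons is a vector $x\in\{\pm1\}^N$, and the synaptic matrix $T$ is a sum of outer products of stored vectors. Neurons are updated one at a time by the rule

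$$x_k\leftarrow\begin{cases}+1&\text{if }[Tx]_k\ge0,\\-1&\text{if }[Tx]_k<0.\end{cases}\tag{1}$$

A state that no update changes is an equilibrium point. McEliece et al. [2] showed that on the order of $N/\log N$ random patterns can be stored in this way. The worst case is much poorer. With the diagonal of $T$ retained, as it is here, Dembo [3] found that only two patterns can be guaranteed for $N\ge6$.

Baram [4] proposed storing a few subpatterns in each of many small overlapping subnetworks, of $K$ neurons each. His report has no numbered theorems. By its storage theorem we mean the following conclusions of its Section 3, whose precise forms are derived in Sections 3.1–3.4 below.

- **(A)** At any nesting degree, two arbitrary subpatterns per subnetwork are safely stored, and three if $K=3$. For $K\ge3$, with repetitions allowed, these numbers are maximal.
- **(B)** Any $M$ orthogonal subpatterns per subnetwork are safely stored, and a proportion of errors below $1/(2M)$ in each subnetwork is corrected.
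- **(C)** For random subpatterns, nesting makes a neuron more likely to be stable. It also makes an erroneous neuron more likely to be corrected, if its mean input has the correct sign and the error rate does not grow.
- **(D)** Subpatterns that agree on shared neurons combine into exponentially many patterns.

Baram's arguments are elementary, but they proceed case by case. For (A) he treats $K=2$, $K=3$ and $K\ge4$ separately and constructs a counterexample. For (B) he bounds the distance from the probe to each competing subpattern. For (C) he shows that a normal approximation to the probability is monotone. Here a single count gives both directions of (A) for every $K$, a bound on column sums gives (B), and (C) is proved for the probability itself, without the central limit theorem.

The ingredients have precedents. The sign change used below is the gauge transformation of Mattis [5], combined with the usual normalization of a Hadamard matrix. The radius in (B) is known for fully connected networks from Personnaz et al. [6]. Closest to our approach are Folli et al. [7] and Rocchi et al. [8]. For a single fully connected network storing random patterns, they separate the same fixed and random terms as we do, and then apply a normal approximation. The inequality in Section 3.3 is a binomial relative of Proschan's theorem on the peakedness of sample means [9]. None of these results is assumed in the proofs.

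## 2 Nested Networks

Let the neurons be covered by subnetworks $I_1,\dots,I_L$, each of size $K\ge2$. The number $S_k$ of subnetworks containing neuron $k$ is its nesting degree. The overlaps may be arbitrary, so the layered geometries of [4] are included.

The $i$'th subnetwork stores $M_i\ge1$ subpatterns $u_{i1},\dots,u_{iM_i}$. Their components $u_{ij}(m)$ are $\pm1$ for $m\in I_i$ and $0$ elsewhere. As in [4], replicas and converses (negatives) of a stored subpattern may also be stored. The synaptic matrix is

$$T=\sum_{i=1}^L\sum_{j=1}^{M_i}u_{ij}u_{ij}^T.\tag{2}$$

A state $z$ is called a *composite* if it coincides on each $I_i$ with a subpattern stored there, which we number first. This expresses Baram's assumption that the subpatterns to be retrieved do not conflict on shared neurons. The *errors* of a probe $x$ are the neurons at which it differs from $z$, and $d_i$ is the number of errors in $I_i$. An *update cycle* is any sequence of updates that includes every neuron.

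## 3 Storage and Retrieval

Fix a composite $z$ and a neuron $k$. From now on, sums over $i$ run over the $S_k$ subnetworks containing $k$. For each of them, form the $M_i\times K$ table of signs

$$A_i(j,m)=z_k\,z_m\,u_{ij}(k)\,u_{ij}(m),\qquad 1\le j\le M_i,\quad m\in I_i .$$

Row $1$ and column $k$ contain only $+1$. With column $k$ written first, the table is

$$A_i=\begin{pmatrix}+&+&\cdots&+\\+&*&\cdots&*\\ \vdots&\vdots&&\vdots\\+&*&\cdots&*\end{pmatrix}.$$

The $(K-1)(M_i-1)$ starred entries are *free*: for $j\ge2$, once $z$ and $u_{ij}(k)$ are given, the stars in row $j$ are the other bits of $u_{ij}$ multiplied by fixed signs.

For a probe $x$, put $e_m=x_mz_m$, which is $-1$ exactly at the errors. Substituting $x_m=z_me_m$ and using (2), we obtain

$$h_k:=z_k[Tx]_k=\sum_i\sum_{j,m}A_i(j,m)\,e_m.\tag{3}$$

Thus $h_k$ is the total of the tables after the columns of the errors have been negated. By (1), the update gives neuron $k$ its correct value $z_k$ if $h_k>0$, and the wrong value if $h_k<0$. If $h_k=0$, the update is correct exactly when $z_k=+1$.

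### 3.1 Safe Storage

Let $x=z$. The total of a table is smallest when all its free entries are $-1$, and it then equals

$$(K+M_i-1)-(K-1)(M_i-1)=2-(K-2)(M_i-2).\tag{4}$$

If $M_i\le M$ for all $i$ and $(K-2)(M-2)<2$, every table has a positive total, so $h_k>0$ for every $k$. If $(K-2)(M-2)\ge2$, take $M_i=M$ and $z=(-1,\dots,-1)$, and make all the free entries at one neuron $k$ equal to $-1$. Then $h_k\le0$, and that neuron changes. This proves (A):

*In any nested network, all composites are equilibrium points for every choice of at most $M$ subpatterns per subnetwork if and only if*

$$(K-2)(M-2)<2.\tag{5}$$

The worst-case capacity is therefore $2$ for $K\ge4$ and $3$ for $K=3$. For $K=2$ every list is safe. The value $2$ given for that case in [4] is the number of subpatterns that exist up to sign.

Baram's retrieval condition for two subpatterns is also visible in (3). Suppose that $M_i\le2$, and put $\alpha_i=u_{i1}^Tx$ and $\beta_i=u_{i2}^Tx$, with $\beta_i=0$ if $M_i=1$. The rows contribute $\alpha_i$ and $\pm\beta_i$, so

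$$h_k\ge\sum_i(\alpha_i-|\beta_i|),\tag{6}$$

with equality when all the signs are unfavorable. Correcting an error in $I_i$ raises $\alpha_i$ by $2$ and changes $|\beta_i|$ by at most $2$, so it cannot lower the bound. Hence, *if the right side of (6) is positive for every $k$, every update is correct, and one cycle retrieves $z$.* This is condition (15) of [4], which is implied by its conditions (17) and (18).

### 3.2 Orthogonal Subpatterns

Suppose that the subpatterns within each subnetwork are mutually orthogonal. Row $j$ of $A_i$ has sum $\pm u_{ij}^Tu_{i1}$, which vanishes for $j\ge2$. The table therefore has total $K$. Negating a column lowers the total by at most $2M_i$, so

$$h_k\ge\sum_i(K-2M_id_i).\tag{7}$$

Correct updates do not increase any $d_i$, so they cannot lower this bound. This proves (B):

*With orthogonal subpatterns, every composite $z$ is an equilibrium point. One cycle retrieves it from any probe for which the right side of (7) is positive at every neuron, and in particular whenever $d_i/K<1/(2M_i)$ for all $i$.*

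Positivity of the right side of (7) is condition (21) of [4]. Equality holds in (7) exactly when all the errors fall in columns consisting of $+1$'s. This is the worst case for which Baram calls the condition necessary. Whether it can occur depends on the sizes, as discussed in Section 4.

### 3.3 Random Subpatterns

Suppose that $M_i=M\ge2$, that $z$ and the subpatterns $u_{ij}$ with $j\ge2$ consist of independent fair signs, and that the positions of the errors are fixed. The free entries at neuron $k$ are then independent fair signs, independent also of $z$. Write $S=S_k$, and let $d$ be the average of $d_i$ over the subnetworks containing $k$. The first row of the $i$'th table contributes $K-2d_i$ to (3), and the rest of column $k$ contributes $(M-1)e_k$. Hence

$$h_k=Sa+2B_n-n,\qquad a=K-2d+(M-1)e_k,\qquad n=S(K-1)(M-1),\tag{8}$$

where $B_n$ is the number of heads in $n$ fair tosses.

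Since $z_k$ is an independent fair sign, the probability of a wrong update is $Q=P(h_k<0)+\frac12P(h_k=0)$. Let $V$ be uniform on $[0,1]$ and independent of the tosses, and let $G_n$ be the distribution function of $(B_n+V)/(n+1)$. As $h_k$ is an integer,

$$Q=P(h_k+2V-1\le0)=G_n(t),\qquad t=\frac12-\frac{a/2}{(K-1)(M-1)+1/S}.\tag{9}$$

We next compare $G_n$ with $G_{n+1}$. At the points $t_\ell=\ell/(n+1)$, $0\le\ell\le n+1$, we have $(n+2)t_\ell=\ell+t_\ell$, and so

$$G_{n+1}(t_\ell)=P(B_{n+1}<\ell)+t_\ell\,P(B_{n+1}=\ell)=P(B_n<\ell)=G_n(t_\ell).$$

The middle equality holds because, given $\ell$ heads in $n+1$ tosses, the last toss is a head with probability $t_\ell$. By symmetry the two functions also agree at $\frac12$. Since $G_n$ is linear between consecutive points $t_\ell$, its graph on $[0,\frac12]$ consists of chords of $G_{n+1}$. The function $G_{n+1}$ is convex there, because binomial probabilities increase towards the middle. Both functions vanish to the left of $0$. It follows that

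$$G_{n+1}\le G_n\quad\text{on }(-\infty,\tfrac12].\tag{10}$$

Now let $a>0$, and increase $S$ without increasing $d$. The new parameters in (9) satisfy $n'>n$ and $t'<t<\frac12$, so

$$Q'=G_{n'}(t')\le G_n(t')\le G_n(t)=Q .$$

The second inequality is strict if $Q>0$, since $G_n$ is strictly increasing on $[0,1]$. This proves (C):

*For all $K,M\ge2$, if $a>0$ and $d$ does not increase, the probability that a neuron is updated correctly increases strictly with its nesting degree, unless it already equals $1$.*

For stability, $x=z$ and $a=K+M-1$, so the hypotheses always hold. For the correction of an erroneous neuron, $a>0$ means $K-2d>M-1$.

The calculation in [4], like this one, concerns one neuron, and the statement made there about whole patterns is inferred from it. What follows rigorously is that the probability that $z$ is not an equilibrium point lies between $\max_kQ_k$ and $\sum_kQ_k$, where $Q_k$ is (9) at neuron $k$ with $x=z$. Both bounds are nonincreasing in the nesting degrees. We do not claim monotonicity of the joint probability itself.

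The normal approximation can be recovered if desired. By the de Moivre–Laplace theorem, the distribution function of $(2B_n-n)/\sqrt n$ converges uniformly to the standard normal one, $\Phi$. Thus $1-Q=\Phi(Sa/\sqrt n)+o(1)$ as $n\to\infty$. For $x=z$, the argument of $\Phi$ is Baram's $\sqrt{SK/(M-1)}$ multiplied by $(K+M-1)/\sqrt{K(K-1)}$. This factor exceeds $1$ and tends to $1$ as $M/K\to0$. It arises because [4] counts the lower entries of column $k$ as random.

### 3.4 On the Number of Retrievable Patterns

Suppose that the lowest layer consists of $L_0$ disjoint subnetworks, each storing $C$ distinct subpatterns that agree at the neurons it shares with higher layers. Suppose also that one composite exists. Replacing its subpattern in a lowest subnetwork by another stored there alters no other subnetwork, and so gives a composite again. This proves (D):

*Under these assumptions there are at least $C^{L_0}$ composites, which is $C^{N/K}$ when the lowest layer covers all the neurons. Under (5), or under orthogonality, all of them are equilibrium points.*

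## 4 Examples

The following examples are not needed for the proofs. They show how the side remarks of [4] should be read and why the hypotheses above were made explicit.

*Replicas.* For $K=3$, a row has sum $3$, $1$ or $-1$, and only two subpatterns give the sum $-1$. If the stored subpatterns are distinct, every table has total at least $3-2>0$. The limit of three, here and in [4], is therefore valid only when replicas are counted. For $K\ge4$ no replica is needed, since the two lower rows of the extremal table can come from a subpattern and its converse.

*Small subnetworks.* Let $K\le3$, and let each subnetwork store two subpatterns that are neither equal nor converse. If neuron $k$ is erroneous, its column contributes $-2$ in each table. Another column contributes $0$, and the remaining one, if present, contributes at most $2$. Thus $h_k\le0$, and only a tie can correct the error. This is the lack of error correction noted in [4].

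*The orthogonal radius.* Given $M$, let $H$ be the power of two with $M\le H<2M$, and let $K=qH$. Take the first $M$ rows of the $H\times H$ Kronecker power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, and repeat each column $q$ times. This table has orthogonal rows and at least $q\ge\lceil K/(2M)\rceil$ columns of $+1$'s. With $S_k=1$ and $z_k=-1$, placing $\lceil K/(2M)\rceil$ errors in these columns causes a wrong update. The constant $1/(2M)$ is therefore sharp for every $M$.

We do not assert that the worst case occurs at all sizes, and for a shared neuron it need not. Take $K=8$, $M_i=4$, $S_k=3$ and error counts $3,0,0$, so that the right side of (7) is $0$. Equality would require three columns of sum $4$ in one table. By orthogonality the squared column sums add up to $KM_i=32<48$, so in fact $h_k>0$.

*The sign of the mean input.* In Section 3.3, take $K=M=3$ and let $k$ be the only error, so that $a=-1$. By (8), the probability of correction is $80/256$ for $S=1$ and $65/256$ for $S=2$. Nesting can thus be harmful when $a<0$.

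*Conflicting subpatterns.* Take four disjoint subnetworks of size $4$, each with one marked neuron. Let each store the all-minus subpattern and the subpattern that is $+1$ only at its marked neuron. Let a fifth subnetwork, formed by the marked neurons, store all-minus and all-plus. The state that is $+1$ only at one marked neuron $k$ is assembled from lowest-layer subpatterns. Yet $[Tx]_k=-2+4-2-2<0$, so it is not an equilibrium point. The count in (D) therefore needs a compatibility assumption.

## 5 Conclusion

After a change of signs, each subnetwork contributes to a neuron's input the total of a table with one row and one column of $+1$'s. Minimizing over the other entries gives the safe capacity. When the other rows have sum zero, the table gives the correction radius for orthogonal subpatterns. When the other entries are random, it gives an exact binomial law, and the benefit of nesting follows from the fact that a convex function lies below its chords.

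## References

[1] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Natl. Acad. Sci. USA* 79, 2554–2558, 1982.

[2] R. J. McEliece, E. C. Posner, E. R. Rodemich and S. S. Venkatesh, "The capacity of the Hopfield associative memory," *IEEE Trans. Inform. Theory* 33, 461–482, 1987.

[3] A. Dembo, "On the capacity of associative memories with linear threshold functions," *IEEE Trans. Inform. Theory* 35, 709–720, 1989.

[4] Y. Baram, *Nested Neural Networks*, NASA Technical Memorandum 101032, 1988.

[5] D. C. Mattis, "Solvable spin systems with random interactions," *Phys. Lett. A* 56, 421–422, 1976.

[6] L. Personnaz, I. Guyon and G. Dreyfus, "Collective computational properties of neural networks: New learning mechanisms," *Phys. Rev. A* 34, 4217–4228, 1986.

[7] V. Folli, M. Leonetti and G. Ruocco, "On the maximum storage capacity of the Hopfield model," *Front. Comput. Neurosci.* 10, 144, 2017.

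[8] J. Rocchi, D. Saad and D. Tantari, "High storage capacity in the Hopfield model with auto-interactions – stability analysis," *J. Phys. A* 50, 465001, 2017.

[9] F. Proschan, "Peakedness of distributions of convex combinations," *Ann. Math. Statist.* 36, 1703–1706, 1965.
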